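# The Exact Price of Signal and Noise Statistics Obliviousness in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reconstruction algorithms are usually tuned with the sparsity $k_0$ or the noise variance $\sigma^2$. This article determines what is lost by knowing neither. For an $n\times p$ design with $p/n\to\infty$, put $\theta=\binom{p}{k_0}^{2/n}$ and measure the squared error in $X\beta$ in units of $n\sigma^2$. For every incoherent tight frame, the minimax error is $1-1/\theta$ if either statistic is known. If neither is known, the optimal error curves of estimators that tolerate a vanishing perturbation of the data are exactly $1-2t+t^2\theta$, $0\le t\le1$. Here $t$ is the residual ratio of the estimator on pure noise. In particular, an estimator that does not fit pure noise loses exactly the factor $\theta$. These curves are attainable for every matrix. Without the perturbation, they remain optimal for Gaussian matrices with superpolynomial $p$. For smaller $p$, a lattice construction gives the converse with $\theta-2$ in place of $\theta$ when $\theta\ge6$. It also shows that $\sigma^2$ can be impossible to estimate when $p$ is only a constant multiple of $n$.

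## I. Introduction

Let $y=\mu+w$ with $\mu=X\beta$. The matrix $X\in\mathbb R^{n\times p}$, $n<p$, is known and has unit norm columns $x_j$. The vector $\beta$ has $k_0$ nonzero entries. The noise is

$$w=\sigma z+v,\qquad z\sim\mathcal N(0,I_n),\qquad \|v\|\le\lambda\sigma\sqrt n. \tag{1}$$

The $l_2$ bounded part $v$ may be random and may depend on $\beta$ and $z$. We consider both $\lambda=0$ and $\lambda\to0$. Since $\beta$ need not be identifiable for a general matrix, we score an estimate $\hat\mu$ by

$$\mathcal L(\hat\mu)=\frac{\|\hat\mu-\mu\|^2}{n\sigma^2}.$$

The following terminology is due to Kallummil and Kalyani [1].

**Definition 1.** An estimator is *signal and noise statistics oblivious* (SNO) if it uses only $y$, $X$ and private randomness independent of everything else.

We study two problems.

P1) Which errors can one SNO estimator guarantee at all sparsity levels simultaneously?

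P2) How accurately can an SNO estimator determine $\sigma^2$?

### A. SNO estimation: Prior art

The square root LASSO [3], SPICE [4] and the residual ratio rules for greedy pursuits [1], [2] are SNO. The analysis in [1], [2] suggests that obliviousness costs little when the signal is very sparse. The threshold in [1] is calibrated by running the algorithm on pure noise and recording its residual ratios. We show that this experiment governs the performance of every SNO estimator.

The closest results are those of Baraud, Giraud and Huet [5] and Verzelen [6], summarized in [7, Props. 2.1–2.3]. Suppose that $k\le\min(p^{1/3},n/2)$ and $k\log(p/k)\ge Cn$. Then there exist designs on which every SNO estimator either has risk of order $n\sigma^2$ at $\beta=0$, or has worst-case risk at least

$$C_1\sigma^2k\log(p/k)\exp\{C_2k\log(p/k)/n\}$$

over $k$-sparse signals. The estimator of [5] has an upper bound of the same form. The constants, including those in the exponents, are unspecified, and the tradeoff between the two alternatives is not determined.

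The hypotheses of this converse force $p\gtrsim(n/\log n)^3$, which excludes the usual compressed sensing (CS) regime. For $p=o(n^2)$ the known results point the other way. If $X$ is Gaussian, $\beta$ is independent of $X$ and the signal to noise ratio is bounded, then $\sigma^2$ can be estimated consistently without sparsity [9], [10]. Exact minimax constants are known for Gaussian designs when $k\log p=o(n)$ [8], which corresponds to $\theta\to1$.

Tachella, Davies and Jacques [11] compute the error of the best denoiser with zero expected divergence under a given signal distribution. If the normalized minimum mean squared error is $m$, their formula gives $m/(1-m)$. This agrees with our endpoint $t=1$ when $m=1-1/\theta$. Their estimator requires the distribution of $y$, whereas we have one observation and no prior.

### B. Contribution of this article

Put

$$\psi_t(\theta)=1-2t+t^2\theta,\qquad 0\le t\le1. \tag{2}$$

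Theorem 1 attains each curve $\psi_t$ for every matrix. Theorem 2 shows that these are all the optimal curves for each incoherent tight frame, deterministic or random, however slowly $p/n$ grows. Thus one number parametrizes the entire tradeoff between sparsity levels. We also obtain the exact minimax error with known statistics and the exact ambiguity in $\sigma^2$.

The SNO converse in Theorem 2 uses a perturbation $v$ of vanishing relative power. Theorem 3 treats $v=0$. In particular, it carries the impossibility of adaptation from $p\gtrsim(n/\log n)^3$ down to $p=O(n)$.

Several tools are borrowed.

- Injecting noise to probe an estimator goes back to Monte Carlo cross validation and SURE [12], [13]. The conditional law behind Lemma 2 is that of data fission [14], [15].
- The power allocation in Appendix D comes from sparse superposition codes [16]. That good codes produce nearly Gaussian outputs is a theme of [17].
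- Appendix F uses dithering [19] and lattice smoothing [20], [21]. We share the dithers along a graph so that they need few nonzero coefficients.

### C. Notations used

$\|\cdot\|$ is the Euclidean norm, and $P_S$ projects onto the span of the columns indexed by $S$. We write $h$ for differential entropy, $D$ for relative entropy and $\mathrm{TV}$ for total variation distance. Logarithms are natural. Limits are along sequences with

$$n\to\infty,\qquad p/n\to\infty,\qquad \log p=o(n).$$

"With high probability" means with probability tending to one.

### D. Organization of this article

Section II gives definitions and known facts. Section III constructs the estimator. Section IV presents the matching converse, and Section V treats purely Gaussian noise. Longer proofs are in the appendices.

## II. Qualifiers for Signals, Matrices and Estimators

**Definition 2.** For $\theta\ge1$, let $k(\theta)$ be the largest $k\le n$ with $\binom pk\le\theta^{n/2}$. Let $\mathcal B(\theta)$ be the set of vectors with at most $k(\theta)$ nonzero entries. The *load* of any $\mu\in\mathbb R^n$ is

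$$\Theta(\mu,\sigma)=\min_{|S|\le n}\binom{p}{|S|}^{2/n}\left(1+\frac{\|\mu-P_S\mu\|^2}{n\sigma^2}\right). \tag{3}$$

Thus $\mathcal B(1)=\{0\}$, and $\Theta(X\beta,\sigma)\le\theta$ on $\mathcal B(\theta)$. For fixed $\theta>1$, the bounds $(p/k)^k\le\binom pk\le(ep/k)^k$ give

$$k(\theta)\sim\frac{n\log\theta}{2\log(p/n)}\to\infty,\qquad \log\frac{p}{k(\theta)}\sim\log\frac pn. \tag{4}$$

**Definition 3.** Put

$$\nu=\max_{i\ne j}|\langle x_i,x_j\rangle|,\qquad \kappa=\frac np\max_j\|X^Tx_j\|^2.$$

A sequence of matrices is *incoherent and tight* if $\nu\log(p/n)\to0$ and $\kappa\to1$.

Always $\kappa\ge1$, with equality for tight frames. Examples are equiangular tight frames and unions of mutually unbiased bases. Typical normalized Gaussian, Bernoulli and randomly subsampled Hadamard matrices with $\log^3p=o(n)$ also qualify.

**Definition 4.** A curve $R:[1,\infty)\to[0,\infty]$ is *achieved at tolerance* $\lambda_n$ if one sequence of SNO estimators satisfies

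$$\sup\,\mathbb P\{\mathcal L(\hat\mu)>R(\theta)+\eta\}\to0$$

for all fixed $\theta\ge1$ and $\eta>0$. The supremum is over $\beta\in\mathcal B(\theta)$, $\sigma>0$ and all $v$ allowed by (1) with $\lambda=\lambda_n$.

The curve is *achievable* if it is achieved at tolerance zero. It is *stably achievable* if, for each sequence $\lambda_n\to0$, it is achieved at tolerance $\lambda_n$.

For estimators with bounded Lipschitz constants there is no difference between tolerance zero and vanishing tolerance.

**Lemma 1.** The following facts are known.

a) If $g\sim\mathcal N(0,I_n)$, then $\mathbb P(g+\Delta\in A)^2\le e^{\|\Delta\|^2}\mathbb P(g\in A)$. This is the Cauchy–Schwarz inequality applied to the likelihood ratio.

b) Let $\mu$ take finitely many values and be independent of $z$. Put $Y_T=\mu+\sqrt Tz$ and $m=\mathbb E\|\mu-\mathbb E(\mu|Y_1)\|^2/n$. For $T\ge1$,

$$h(Y_T)-h(Y_1)\le\frac n2\log\{1+(T-1)(1-m)\}.$$

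Indeed, $e^{2h(Y_T)/n}$ is concave in $T$ [22]. Its logarithmic derivative at $1$ is $1-m$, by the identities of de Bruijn and Brown [23].

c) A vector $Y$ with law $Q$ can be coupled to $\xi\sim\mathcal N(0,\theta I_n)$ so that $\mathbb E\|Y-\xi\|^2\le2\theta D(Q\|\mathcal N(0,\theta I_n))$ [24].

d) Fix a channel and an input law, with output law $Q$ and information density $\imath$. Draw $M$ independent codewords from the input law, and let $Q_M$ be the output law of a uniformly chosen codeword. For every $\gamma$ [17], [18],

$$\mathbb E\,\mathrm{TV}(Q_M,Q)\le\mathbb P(\imath>\gamma)+\tfrac12\sqrt{e^\gamma/M}.$$

e) For $b\ge2$ and $V>0$, there is a random lattice $\Lambda\subset\mathbb R^b$ of covolume $V$ with $\mathbb E\sum_{c\in\Lambda\setminus\{0\}}f(c)=V^{-1}\int f$ for all measurable $f\ge0$ [25].

We also use standard Gaussian, chi-square and bounded difference inequalities [26].

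## III. Noise Assisted Estimation for Arbitrary Matrices

### A. Finding a direction aligned with the noise

The correlation of a computed direction with the unknown noise can be read off from its correlation with a small amount of injected noise.

**Lemma 2.** Let $z_0\sim\mathcal N(0,s^2I_n)$ be independent of a random vector $a$. Let $\tau>0$ and $\|v\|\le\zeta\tau\sqrt n$, and let $g\sim\mathcal N(0,I_n)$ be independent of $(a,z_0,v)$. Put $r=z_0+\tau g+v$. For every measurable unit vector field $u$ and every $x>0$,

$$\mathbb P\left\{\left|\left\langle g-\frac{\tau r}{s^2+\tau^2},\,u(a+r)\right\rangle\right|>(x+\zeta)\sqrt n\right\}\le\sqrt2\,e^{n\zeta^2/2-nx^2/4}.$$

*Proof.* The vector $g^\perp=g-\tau(z_0+\tau g)/(s^2+\tau^2)$ is centered Gaussian with covariance at most $I_n$. It is independent of $(a,z_0+\tau g)$. Hence the set $E$ of triples $(a,z_0,g)$ with $|\langle g^\perp,u(a+z_0+\tau g)\rangle|>x\sqrt n$ has probability at most $2e^{-nx^2/2}$.

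The event in the lemma implies $(a,z_0,g+v/\tau)\in E$. Apply Lemma 1a) conditionally on $(a,z_0,v)$, and then Jensen's inequality. ∎

The next lemma supplies good directions at a known noise level.

**Lemma 3.** For $\theta\ge1$ and $\delta>0$ there is $q>0$ such that the following holds once $n$ and $p/n$ are large enough. For every $X$ there is a measurable unit vector field $u_\theta$ with

$$\mathbb P\{\langle z,u_\theta(\mu+z)\rangle\ge(\theta^{-1/2}-\delta)\sqrt n\}\ge q$$

whenever $\Theta(\mu,1)\le\theta$.

*Proof.* See Appendix A.

### B. The estimator and its performance

Fix a ceiling $\bar\theta\ge1$ and a small $\delta>0$. Set

$$B=8\bar\theta,\qquad \zeta=\frac{\delta^2}{10B^4},\qquad \lambda_0=\frac{\zeta\delta}{B^4},\qquad L=\lceil e^{5\zeta^2n}\rceil.$$

**Table I: Noise assisted estimator.**

> **Step 1.** Let $\hat s$ be the minimum of $\|y-P_Sy\|/\sqrt n$ over $|S|\le k(\bar\theta)$.
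>
> **Step 2.** Draw independent $g_1,\dots,g_L\sim\mathcal N(0,I_n)$.
>
> **Step 3.** Let $s$ range over the integer powers of $1+\lambda_0/4$ in $[\hat s/B,B\hat s]$. Let $\theta$ range over $\{1,1+\delta,1+2\delta,\dots\}\cap[1,\bar\theta+\delta]$. For each triple $(s,\theta,i)$, compute
> $$\tau=\frac{\delta s}{B^2},\qquad u=u_\theta\!\left(\frac{y+\tau g_i}{\sqrt{s^2+\tau^2}}\right),\qquad \Gamma=\frac{\langle g_i,u\rangle}{\tau\sqrt n}.$$
>
> **Step 4.** Keep the triple with the largest $\Gamma$.
>
> **Output.** $\hat\sigma=1/\Gamma$ and $\hat\mu_t=y-t\hat\sigma\sqrt n\,u$. The output is arbitrary if $\hat s=0$ or $\Gamma\le0$.

**Theorem 1.** For all $\bar\theta\ge1$ and $\eta>0$ there are $\delta$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge n_0n$ and $\lambda\le\lambda_0/2$. For every $X$, every $\mu\in\mathbb R^n$ and every $\sigma$ with $\Theta(\mu,\sigma)\le\bar\theta$, with probability at least $1-\eta$,

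$$1-\eta\le\hat\sigma^2/\sigma^2\le\Theta(\mu,\sigma)+\eta, \tag{5}$$

$$\mathcal L(\hat\mu_t)\le\psi_t(\hat\sigma^2/\sigma^2)+\eta\quad\text{for all }t\in[0,1]. \tag{6}$$

Consequently, every $\psi_t$ is stably achievable for every sequence of matrices.

*Proof.* See Appendix B.

*Remark 1.* In the last assertion $\bar\theta$ tends slowly to infinity, so no bound on the sparsity is supplied. Through (3), the theorem also covers approximately sparse signals.

## IV. The Exact Price of Obliviousness

### A. Sparse signals that imitate noise

**Definition 5.** The class $\mathcal B(\theta)$ *imitates* $\theta_0\ge1$ if there are jointly distributed $\beta\in\mathcal B(\theta)$, $z\sim\mathcal N(0,I_n)$ and $\xi\sim\mathcal N(0,\theta_0I_n)$, with $z$ independent of $\beta$, such that

$$\|\xi-X\beta-z\|=o_P(\sqrt n).$$

The imitation is *exact* if $\xi=X\beta+z$ with high probability.

Trivially, $\mathcal B(1)$ imitates $1$ exactly.

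**Lemma 4.** Let $\mathcal P$ be a set of pairs $(\theta,\theta_0)$ for which $\mathcal B(\theta)$ imitates $\theta_0$.

a) If $R$ is stably achievable, there is one $t\in[0,1]$ with $R(\theta)\ge\psi_t(\theta_0)$ for all pairs in $\mathcal P$. If all the imitations are exact, it suffices that $R$ be achievable.

b) Let $v=0$ and let the estimator know $k_0$ and $\sigma$. For each pair in $\mathcal P$ and each $\eta>0$,

$$\sup_{\beta\in\mathcal B(\theta),\,\sigma>0}\mathbb P\{\mathcal L(\hat\mu)\ge1-1/\theta_0-\eta\}\to1.$$

*Proof.* See Appendix C.

The proof obtains $t$ from the residual ratio $\|y-\hat\mu\|/\|y\|$ of the estimator on standard Gaussian input.

### B. The optimal error curves

**Theorem 2.** For every incoherent and tight sequence of matrices, $\mathcal B(\theta)$ imitates $\theta$ for all $\theta\ge1$. A curve $R$ is stably achievable if and only if there is $t\in[0,1]$ such that

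$$R(\theta)\ge1-2t+t^2\theta\qquad\text{for all }\theta\ge1.$$

*Proof.* Appendix D proves the imitation. The rest follows from Lemma 4a) and Theorem 1. ∎

**Corollary 1.** For these matrices the following hold.

a) If $k_0$ or $\sigma$ is known, or both, the minimax error on $\mathcal B(\theta)$ is $1-1/\theta$. This is also true when $v=0$.

b) The smallest stably achievable curve with $R(1)=0$ is $R(\theta)=\theta-1$. It is exactly $\theta$ times the error in a).

c) A stably achievable curve equals $1-1/\theta$ for at most one $\theta$. Its smallest possible maximum excess over $1-1/\theta$ on $[1,\bar\theta]$ is $(1-\bar\theta^{-1/2})^2$.

d) An SNO variance estimator that asymptotically does not underestimate on pure noise must overestimate by a factor $\theta-o(1)$ somewhere on $\mathcal B(\theta)$, at some vanishing tolerance. Thus (5) is optimal.

*Proof.* For a), use $t=1/\theta$ in (6) when $k_0$ is known, and $t=\min(1,\sigma^2/\hat\sigma^2)$ when $\sigma$ is known. Lemma 4b) is the converse.

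For b), $\psi_t(1)=0$ forces $t=1$.

For c), observe that

$$\psi_t(\theta)-(1-1/\theta)=(t\sqrt\theta-1/\sqrt\theta)^2.$$

The expression being squared increases in both $t$ and $\theta$. The best $t$ therefore balances the two endpoints, which gives $t=\bar\theta^{-1/2}$.

For d), the vector $\xi$ in Definition 5 is pure noise of variance $\theta$. With high probability it is also an admissible observation with $\sigma=1$. ∎

## V. Purely Gaussian Noise

When $v=0$, an estimator might learn $\sigma$ from very fine features of the Gaussian law. The next theorem limits what this can gain.

**Theorem 3.**

a) Suppose $\log p/\log n\to\infty$, and let $X$ be an i.i.d. Gaussian matrix with normalized columns. Almost surely, a curve $R$ is achievable if and only if $R\ge\psi_t$ for some $t\in[0,1]$.

b) Suppose $\log p=O(n^{1/5})$, with $p/n\to\infty$ arbitrarily slowly. There is a sequence of matrices for which every achievable $R$ satisfies, for some $t\in[0,1]$,

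$$R(1)\ge\psi_t(1),\qquad R(\theta)\ge\psi_t(\theta-2)\quad\text{for all }\theta\ge6.$$

*Proof.* See Appendices E and F.

These bounds apply to every SNO method, including those of [1]–[5], with no continuity requirement.

**Corollary 2.** For all $A\ge4$ and $\rho>0$ there is an integer $C$ such that the following holds for all large $n$. There are an $n\times Cn$ matrix of spark $n+1$ and a random $\beta$, independent of $z$ and with at most $\rho n$ nonzero entries, such that $X\beta+z$ is within total variation $0.01$ of $\mathcal N(0,AI_n)$.

*Proof.* Apply Appendix F with $\theta_0=A$ and $\theta=A+3$. Along any sequence with $p/n\to\infty$ slowly, both the distance and $k(\theta)/n$ tend to zero. Hence some fixed $C$ gives distance below $0.005$ and sparsity at most $\rho n$ for all large $n$. Otherwise a diagonal sequence would contradict this convergence.

For a fixed law of $\beta$, the distance is continuous in $X$. A small generic perturbation gives spark $n+1$. ∎

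## VI. Conclusion and Future Research

For incoherent tight frames, knowing either $k_0$ or $\sigma^2$ is as good as knowing both. Knowing neither leaves a one-parameter family of optimal compromises. The one that rejects pure noise multiplies the error by $\binom p{k_0}^{2/n}$.

Two questions are not settled here. The estimator in Table I is not computationally efficient, so the best curves for polynomial-time algorithms remain to be found. For $v=0$ and polynomial $p$, Theorem 3b) concerns specially constructed matrices and leaves a gap between $\theta-2$ and $\theta$.

## Appendix A: Proof of Lemma 3

Let $\mathcal M=\{\mu:\Theta(\mu,1)\le\theta\}$. Choose $\gamma\in(0,1/(3\theta))$ with $\sqrt{1/\theta-3\gamma}\ge\theta^{-1/2}-\delta$.

### A. Bounding the Bayes risk

Take a finitely supported prior on $\mathcal M$, and let $S=S(\mu)$ attain (3). Since $(p/n)^{|S|}\le\binom p{|S|}\le\theta^{n/2}$, the rank $r_S$ of $P_S$ is at most $\alpha n$, where

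$$\alpha=\frac{\log\theta}{2\log(p/n)}.$$

Define $d_S$ by $1+d_S=\theta\binom p{|S|}^{-2/n}$. Then $\|\mu-P_S\mu\|^2\le nd_S$.

Fix a value of $S$, and write $h_S$ for entropy conditional on that value. Entropies of projections are taken within their ranges. For $Y_T=\mu+\sqrt Tz$ and $T\ge1$,

$$h_S(Y_T)\ge h_S(P_SY_T)+\frac{n-r_S}2\log(2\pi eT),$$

$$h_S(Y_1)\le h_S(P_SY_1)+\frac{n-r_S}2\log\left\{2\pi e\left(1+\frac{nd_S}{n-r_S}\right)\right\}.$$

The first inequality follows from the chain rule by conditioning the orthogonal component on $\mu$. The second uses subadditivity and the maximum entropy property of the Gaussian law.

Adding noise increases entropy, so $h_S(P_SY_T)\ge h_S(P_SY_1)$. Also, $x\log(1+nd_S/x)$ is nondecreasing in $x$. Therefore

$$h_S(Y_T)-h_S(Y_1)\ge\frac{(1-\alpha)n}2\log T-\frac n2\log(1+d_S).$$

The entropy of $S$ satisfies $H(S)\le\log(n+1)+\mathbb E\log\binom p{|S|}$. Using $h(Y_T)\ge h(Y_T|S)$ and $h(Y_1)\le h(Y_1|S)+H(S)$, we obtain

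$$h(Y_T)-h(Y_1)\ge\frac{(1-\alpha)n}2\log T-\frac n2\log\theta-\log(n+1).$$

By Lemma 1b), the normalized Bayes risk $m$ obeys

$$1-m\ge T^{-\alpha}(n+1)^{-2/n}\theta^{-1}-T^{-1}.$$

Take $T=4/\gamma$. Once $n$ and $p/n$ are large, $m\le1-1/\theta+\gamma/2$, uniformly in $X$ and in the prior.

### B. Removing the prior

By the minimax theorem, each finite subset of $\mathcal M$ admits an estimator with risk at most $n(1-1/\theta+\gamma)$ on that subset.

For a fixed $\mu$, the estimators meeting this bound form a convex subset of $L^2(\mathcal N(0,I_n);\mathbb R^n)$. This subset is closed by Fatou's lemma, hence weakly closed. For $\mu=0\in\mathcal M$ it is a ball, hence weakly compact. The finite intersection property gives one estimator $f$ meeting the bound on all of $\mathcal M$.

Let $u_\theta(y)$ be the direction of $y-f(y)$, chosen arbitrarily if this vector is zero. By Markov's inequality and concentration of $\|z\|$, with probability at least $q=\gamma/2$,

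$$\|f(\mu+z)-\mu\|^2\le n(1-1/\theta+2\gamma),\qquad \|z\|^2\ge n(1-\gamma).$$

Since $f(\mu+z)-\mu=z-cu_\theta$ for some $c\ge0$, its squared norm is at least $\|z\|^2-\langle z,u_\theta\rangle_+^2$. On the event above, therefore, $\langle z,u_\theta\rangle_+^2\ge n(1/\theta-3\gamma)$. ∎

## Appendix B: Proof of Theorem 1

All probability estimates below are uniform in $X$, $\mu$, $\sigma$ and $v$.

Round $\sigma$ up to an integer power of $1+\lambda_0/4$ and absorb the change in $\sigma z$ into $v$. The load does not increase. On $\{\|z\|\le2\sqrt n\}$, the new perturbation has relative size at most $\lambda_0$. Off this event we replace it by zero, which changes probabilities by $o(1)$.

Using the rounded level as the unit, we may assume $\sigma=1$ and $\|v\|\le\lambda_0\sqrt n$. The rounding affects (5) and (6) only by $O(\delta)$. With high probability, $z$ and all the $g_i$ have norm at most $2\sqrt n$.

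### A. The coarse scale

The set attaining (3) is admissible in Step 1. Hence $\hat s\le\sqrt{\bar\theta}+2+\lambda_0\le B$.

There are at most $(n+1)\bar\theta^{n/2}$ admissible sets, each of size at most $n/2$. A noncentral chi-square variable is stochastically larger than a central one, and $\mathbb P(\chi_d^2\le xd)\le(ex)^{d/2}$. Thus each admissible $S$ satisfies

$$\mathbb P\left\{\|(I-P_S)(\mu+z)\|\le\frac{\sqrt n}{4\bar\theta}\right\}\le\left(\frac e{8\bar\theta^2}\right)^{n/4}.$$

A union bound gives $\hat s\ge1/(4\bar\theta)-\lambda_0\ge1/B$ with high probability. Step 3 then includes $s=1$ and uses only scales in the deterministic interval $[B^{-2},B^2]$.

### B. Every score is accurate

For scales in this interval, $\delta/B^4\le\tau\le\delta$, so $\|v\|\le\zeta\tau\sqrt n$. Apply Lemma 2 with $x=10\zeta$. The failure probability for one triple is at most $\sqrt2e^{-24\zeta^2n}$, and there are $O(L)$ triples. With high probability, all of them satisfy

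$$\left|\Gamma-\frac{\langle z+\tau g_i+v,u\rangle}{(1+\tau^2)\sqrt n}\right|\le\frac{11\zeta}{\tau}\le1.1\delta.$$

Since $2\tau^2+2\tau+\lambda_0\le5\delta$, it follows that

$$\left|\Gamma-\langle z,u\rangle/\sqrt n\right|\le7\delta. \tag{7}$$

### C. Some score is large

Write $\Theta=\Theta(\mu,1)$. Take $s=1$ and a grid value $\theta\in[\Theta,\Theta+\delta]$. Let

$$G=\left\{y':\left\langle y'-\mu,u_\theta\big(y'/\sqrt{1+\tau^2}\big)\right\rangle\ge(\theta^{-1/2}-\delta)\sqrt n\right\}.$$

Lemma 3, applied to $\mu/\sqrt{1+\tau^2}$, gives $\mathbb P(\mu+z+\tau g\in G)\ge q$. So the set

$$Z=\{z':\mathbb P_g(\mu+z'+\tau g\in G)\ge q/2\}$$

has standard Gaussian measure at least $q/2$.

By Gaussian concentration, with high probability some $z'\in Z$ lies within $\lambda_0\sqrt n$ of $z$. Lemma 1a), with $\Delta=(z'-z-v)/\tau$, then gives

$$\mathbb P_g(y+\tau g\in G)\ge(q/2)^2e^{-4\zeta^2n}.$$

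By the choice of $L$, some $y+\tau g_i$ lies in $G$ with high probability. For this triple, $\langle z,u\rangle/\sqrt n\ge\theta^{-1/2}-4\delta$. By (7) and concentration of $\|z\|$, the selected score satisfies

$$\Theta^{-1/2}-12\delta\le\Gamma\le1+8\delta.$$

This proves (5) for small $\delta$. Using (7) once more,

$$\frac{\|z+v-t\hat\sigma\sqrt n\,u\|^2}{n}=1-2t+t^2\hat\sigma^2+O(\delta),$$

where the constant depends only on $\bar\theta$. This proves (6).

Finally, given $\lambda_n\to0$, let $\bar\theta\to\infty$ and $\eta\to0$ slowly enough that the hypotheses continue to hold. This achieves $\psi_t$ at tolerance $\lambda_n$. ∎

## Appendix C: Proof of Lemma 4

Fix a pair in $\mathcal P$ and put $d=\xi-X\beta-z$. Choose $\lambda_n\to0$ with $\|d\|\le\lambda_n\sqrt n$ with high probability. Let $v=d$ on this event and $v=0$ otherwise. For exact imitation, take $\lambda_n=0$.

Fix $\tau>0$, draw an independent $g\sim\mathcal N(0,I_n)$, and set

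$$y=X\beta+z+\tau g+v,\qquad \sigma^2=1+\tau^2,\qquad \theta_1=\frac{\theta_0+\tau^2}{1+\tau^2}.$$

This is an observation of the form (1). With high probability it equals $\xi+\tau g$.

Condition on the private randomness of the estimator. Write $y-\hat\mu=T\|y\|u(y)$, where $T\ge0$ and $\|u(y)\|=1$. Apply Lemma 2 twice, with $(a,z_0,v)$ equal to $(X\beta,z,v)$ and to $(0,\xi,0)$. Equating the two expressions for $\langle g,u\rangle$ gives

$$\langle y-X\beta,u\rangle=\frac{\langle y,u\rangle}{\theta_1}+o_P(\sqrt n)\le\frac{\|y\|}{\theta_1}+o_P(\sqrt n).$$

Moreover, $\|y-X\beta\|^2=n\sigma^2(1+o_P(1))$ and $\|y\|^2=n\sigma^2\theta_1(1+o_P(1))$. Expanding the square of $\hat\mu-X\beta=(y-X\beta)-T\|y\|u$ yields

$$\mathcal L(\hat\mu)\ge1-2T+T^2\theta_1-(1+T^2)o_P(1).$$

The quadratic equals $(T-1)^2+T^2(\theta_1-1)$ and increases for $T\ge1$. For $T\ge4$, the term $(T-1)^2\ge(1+T^2)/2$ absorbs the error. With $\bar T=\min(T,1)$ we conclude that

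$$\mathcal L(\hat\mu)\ge\psi_{\bar T}(\theta_1)-o_P(1). \tag{8}$$

The same argument applies after multiplying the signal and the noise by any positive constant.

**Part a).** Take finitely many pairs and $\eta>0$. Use a common sequence $\lambda_n$ and an estimator that achieves $R$ at this tolerance. Choose $\tau$ so small that $\theta_1\ge\theta_0-\eta$ for each pair.

Rescale each model by $(\theta_0+\tau^2)^{-1/2}$. In every model, $y$ then equals a standard Gaussian vector with high probability. The estimator is SNO, so $\bar T$ has the same law in all the models, up to $o(1)$ in total variation.

By (8) and Definition 4, under this common law the inequalities

$$\psi_{\bar T}(\theta_0)\le R(\theta)+3\eta$$

hold simultaneously with high probability. Hence the closed set of $t\in[0,1]$ satisfying them is nonempty. Compactness gives one $t$ that works for all pairs and all $\eta$.

**Part b).** Adding arbitrarily small entries to $\beta$, we may assume that it has exactly $k(\theta)$ nonzero entries. Then $k_0$ and $\sigma$ are constants. Use the unperturbed observation $y=X\beta+z+\tau g$, which equals $\xi+\tau g-v$ with high probability.

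Lemma 2 with $(X\beta,z,0)$ and $(0,\xi,-v)$ gives (8) again. Since $\psi_t(\theta_1)\ge1-1/\theta_1$ for all $t$, a small $\tau$ proves the claim. ∎

## Appendix D: Imitation in Theorem 2

Fix $\theta>1$. Put $k=k(\theta)$, $\ell=\log(p/k)$, and

$$V_i=\theta^{i/k},\qquad a_i^2=n(V_i-V_{i-1}).$$

The amplitudes $a_i>0$ increase with $i$. By (4), $a_i^2/V_i=n(1-\theta^{-1/k})=(2+o(1))\ell$.

Let $U_1,\dots,U_k$ be independent, each a uniformly chosen column with an independent random sign. Define

$$Y_i=z+\sum_{l\le i}a_lU_l.$$

Then $Y_k=X\beta+z$ with $\beta\in\mathcal B(\theta)$, and $\mathbb E\|Y_k\|^2=n\theta$. We show that each summand adds almost $\ell$ to the entropy.

The increment $h(Y_i)-h(Y_{i-1})$ is the mutual information between $U_i$ and $Y_i$. Let $P$ be their joint law and $Q$ the product of their marginals. For $\eta\in(0,1/2)$, put

$$A=\{(U,Y):\langle U,Y\rangle\ge(1-\eta)a_i\}.$$

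By data processing,

$$h(Y_i)-h(Y_{i-1})\ge P(A)\log\frac1{Q(A)}-\log2. \tag{9}$$

**Under $P$.** We have $\langle U_i,Y_i\rangle=a_i+\langle U_i,Y_{i-1}\rangle$. The last term has second moment at most $1+\kappa\sum_{l<i}a_l^2/n\le\kappa V_i$. Chebyshev's inequality gives $P(A)\ge1-O(1/(\eta^2\ell))$.

**Under $Q$.** Condition on $U$. The probability that its column index is among those of $U_1,\dots,U_i$ is at most $k/p=e^{-\ell}$.

Let $c_l=\langle U,U_l\rangle$ when the indices differ, and $c_l=0$ otherwise. These variables are independent and symmetric, with $|c_l|\le\nu$ and $\mathbb Ec_l^2\le\kappa/n$. For $s=a_i/V_i$ and $l\le i$, we have $|sa_lc_l|=O(\nu\ell)=o(1)$. Consequently

$$\mathbb Ee^{sa_lc_l}=\mathbb E\cosh(sa_lc_l)\le\exp\left\{(1+o(1))\frac{s^2a_l^2}{2n}\right\}.$$

Including the Gaussian term $\langle U,z\rangle$, Chernoff's bound gives

$$Q(A)\le e^{-\ell}+\exp\left\{-(1-\eta)sa_i+(1+o(1))\frac{s^2V_i}2\right\}=e^{-(1-2\eta+o(1))\ell}.$$

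All these estimates are uniform in $i$. Sum (9), use $k\ell\sim\frac n2\log\theta$, and let $\eta\to0$. This gives

$$h(Y_k)\ge\frac n2\log(2\pi e\theta)-o(n).$$

Because $\mathbb E\|Y_k\|^2=n\theta$, the relative entropy of $Y_k$ with respect to $\mathcal N(0,\theta I_n)$ is $o(n)$. Lemma 1c) supplies $\xi$ with $\mathbb E\|Y_k-\xi\|^2=o(n)$. ∎

## Appendix E: Proof of Theorem 3a)

Fix $1<\theta_0<\theta$. Put $k=k(\theta)$, $M=\lfloor p/k\rfloor$ and $V_i=\theta_0^{i/k}$. Form $k$ disjoint groups of $M$ columns. From group $i$ choose uniformly a column $G_i$, taken before normalization. Then

$$\mu=\sum_{i=1}^k\sqrt{V_i-V_{i-1}}\,G_i$$

equals $X\beta$ with $\beta\in\mathcal B(\theta)$.

Given the matrix, let $\varepsilon_i$ be the total variation distance between the law of $\sqrt{V_i-V_{i-1}}\,G_i+\sqrt{V_{i-1}}\,z$ and $\mathcal N(0,V_iI_n)$. Convolution does not increase this distance. By induction, $\mu+z$ is within $\sum_i\varepsilon_i$ of $\mathcal N(0,\theta_0I_n)$.

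Stage $i$ is a Gaussian channel with a random Gaussian codebook. Its squared input–output correlation is $\rho^2=1-\theta_0^{-1/k}$, and its mutual information is

$$I=\frac n{2k}\log\theta_0\sim\omega\log M,\qquad \omega=\frac{\log\theta_0}{\log\theta}<1.$$

The information density is distributed as $I+\frac\rho2(W-W')$, with independent $\chi_n^2$ variables $W,W'$. For $0<s<1$,

$$\mathbb Ee^{s(\imath-I)}=(1-s^2\rho^2)^{-n/2}\le(1-\rho^2)^{-ns^2/2}=e^{s^2I}.$$

Thus $\mathbb P\{\imath>(1+2s)I\}\le e^{-s^2I}$. Choose $s$ with $(1+2s)\omega<1$. Lemma 1d) gives $\mathbb E\varepsilon_i\le M^{-c}$ for some $c>0$ and all large $n$.

Since $M$ is superpolynomial in $n$, the bounds $nM^{-c}$ are summable. Hence $\sum_i\varepsilon_i\to0$ almost surely, simultaneously for all rational pairs $\theta_0<\theta$. A maximal coupling makes the imitation exact.

The classes $\mathcal B(\theta)$ are nested and $\psi_t$ is continuous, so Lemma 4a) gives the converse. Theorem 1 gives achievability. ∎

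## Appendix F: Proof of Theorem 3b)

Fix $\theta_0>1+e$ and $\theta>\theta_0+2$. We construct $o(p)$ columns with which $\mathcal B(\theta)$ imitates $\theta_0$ exactly.

This suffices. Enumerate the rational pairs $(\theta,\theta_0)$, include the $j$th construction whenever it needs at most $2^{-j}p$ columns, and pad with arbitrary unit columns. Then apply Lemma 4a), including the pair $(1,1)$, and use nesting and continuity as in Appendix E.

For a small $\eta>0$, put

$$P=\theta_0-1,\qquad s=P/\theta_0,\qquad s_0=se^{-2\eta},\qquad r=P+2s+\eta.$$

As $\eta\to0$, we have $r/s_0\to\theta_0+2$. Fix $\eta$ so that

$$\omega=(1+5\eta)\frac{\log(r/s_0)}{\log\theta}<1.$$

Set

$$b=\left\lceil\frac{2(1+5\eta)\log(p/n)}{\log\theta}\right\rceil,\qquad N=\lfloor n/b\rfloor,\qquad m=\lceil\eta N/b\rceil.$$

Then $b\to\infty$ and $N/b^3\to\infty$. Split the coordinates into $N$ blocks of length $b$. On the fewer than $b$ remaining coordinates, let $\mu$ have independent $\mathcal N(0,P)$ entries.

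### A. One block

Let $\varphi_a$ be the density of $\mathcal N(0,aI_b)$. For a lattice $\Lambda$ of covolume $V=(2\pi es_0)^{b/2}$, put

$$F_a(x)=V\sum_{c\in\Lambda}\varphi_a(x+c).$$

This is the density of that Gaussian modulo $\Lambda$, relative to the uniform probability measure on $\mathbb T=\mathbb R^b/\Lambda$.

We claim that some $\Lambda$ satisfies

$$\int_{\mathbb T}|F_s-1|\le12e^{-\eta^2b/4},\qquad \sup F_{sP}\le8, \tag{10}$$

and has at most $4(r/s_0)^{b/2}$ nonzero points of squared norm at most $br$. We bound three expectations using Lemma 1e).

First, restrict $\varphi_s$ to $\{\|x\|^2\ge(1-\eta)bs\}$ and call the result $f$. The discarded mass is at most $e^{-\eta^2b/4}$. The periodization $V\sum_cf(\cdot+c)$ has second moment $V\sum_c\int f(x)f(x+c)\,dx$ on $\mathbb T$. Its expected variance is therefore

$$V\int f^2\le V\sup f\le e^{-\eta b/2}.$$

Hence $\mathbb E\int_{\mathbb T}|F_s-1|\le e^{-\eta b/4}+2e^{-\eta^2b/4}\le3e^{-\eta^2b/4}$.

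Second, $F_{sP}$ has positive Fourier coefficients, so it is largest at zero. Since $P>e$,

$$\mathbb EF_{sP}(0)=1+\left(\frac{es_0}{sP}\right)^{b/2}\le2.$$

Third, the ball of radius $\sqrt{br}$ has volume at most $(2\pi er)^{b/2}$. Its expected number of nonzero lattice points is thus at most $(r/s_0)^{b/2}$.

Three applications of Markov's inequality prove the claim. Fix such a lattice and put $\varepsilon=96e^{-\eta^2b/4}$.

For $u\in\mathbb R^b$, let $\pi_u$ be the measure with mass $V\varphi_P(x)$ at each $x\in\Lambda+u$. The identity

$$\varphi_P(x)\varphi_1(y-x)=\varphi_{\theta_0}(y)\varphi_s(x-sy)$$

shows that $\pi_u*\varphi_1$ has density $\varphi_{\theta_0}(y)F_s(u-sy)$. Under $\varphi_{\theta_0}$, the vector $u-sy$ is Gaussian with covariance $sPI_b$. By (10), for every $u$,

$$\int\varphi_{\theta_0}(y)\,|F_s(u-sy)-1|\,dy\le\varepsilon. \tag{11}$$

In particular, the mass of $\pi_u$ is within $\varepsilon$ of one.

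### B. Sharing dithers along a graph

The errors (11) cannot simply be added, because $N\varepsilon$ may diverge. We make most of them cancel.

Regard the blocks as edges of a bipartite multigraph with $m$ vertices on each side. Choose the endpoints independently and uniformly. Call a nonempty edge set *leafless* if no vertex has degree one in it.

A leafless set of $j$ edges meets at most $\lfloor j/2\rfloor$ vertices on each side. For $j\le2m$, the probability of this on one side is at most

$$\binom m{\lfloor j/2\rfloor}\left(\frac{\lfloor j/2\rfloor}{m}\right)^j\le\left(\frac{ej}{2m}\right)^{j/2}.$$

For $j>2m$ the last bound is trivial. Therefore

$$\mathbb E\sum_{E\text{ leafless}}\varepsilon^{|E|}\le\sum_{j\ge1}\left(\frac{e^2N\varepsilon}{2m}\right)^j=O(b\varepsilon).$$

The expected sum of squared degrees is $O(N+N^2/m)=O(Nb)$. By Markov's inequality, we can fix a graph satisfying both bounds up to constant factors.

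Give each vertex an independent vector with density $\varphi_s/F_s$. This law is exactly uniform modulo $\Lambda$. By (10), it is within $\varepsilon$ of $\mathcal N(0,sI_b)$ in total variation. Let $u_i$ be the sum of the vectors at the two ends of edge $i$.

Define a finite measure $\Pi$ on the vertex vectors and the blocks $\mu_1,\dots,\mu_N$ by giving the blocks the conditional measure $\bigotimes_i\pi_{u_i}$. After unit noise is added, the density of the blocks relative to $\mathcal N(0,\theta_0I_{Nb})$ is

$$\mathbb E_u\prod_iF_s(u_i-sy_i)=1+\sum_{E\ne\emptyset}\mathbb E_u\prod_{i\in E}\{F_s(u_i-sy_i)-1\}.$$

If $E$ has a vertex of degree one, its term vanishes on integrating the vector at that vertex. Every other term has $L^1$ norm at most $\varepsilon^{|E|}$, by (11) and independence of the Gaussian blocks $y_i$.

Thus the output measure is within $O(b\varepsilon)=o(1)$ of the Gaussian law in $L^1$. In particular, $\Pi$ has mass $1+o(1)$.

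### C. Counting columns and coefficients

Write $\mu_i=c_i+u_i$ with $c_i\in\Lambda$. Call block $i$ *bad* if $\|c_i\|^2>br$. Let $\Pi_0$ be the probability measure obtained by normalizing each $\pi_{u_i}$. Then $\Pi\le(1+\varepsilon)^N\Pi_0$.

Under $\Pi_0$, (11) shows that

$$c_i+z_i=(\mu_i+z_i)-u_i$$

is within $O(\varepsilon)$ of $\mathcal N(0,(\theta_0+2s)I_b)$ in total variation. Its squared norm therefore exceeds $b(\theta_0+2s+\eta/2)=b(r+1-\eta/2)$ with probability $e^{-\Omega(b)}$.

Given any bad $c_i$, the same event has probability at least $1/2$ for large $b$, because $z_i$ is independent of $c_i$. Hence each block is bad with probability $e^{-\Omega(b)}$.

Under $\Pi_0$, the number of bad blocks is a function of the vertex vectors and one independent random seed per edge. Changing a vertex vector changes this number by at most the degree of the vertex. Changing a seed changes it by at most one. The bounded difference inequality gives

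$$\Pi\{\text{more than }\eta N/b\text{ bad blocks}\}\le\exp\{N\varepsilon-\Omega(N/b^3)\}\to0.$$

Remove this event and normalize $\Pi$. The law of $\mu+z$ remains within $o(1)$ of $\mathcal N(0,\theta_0I_n)$ in total variation.

Use the following columns, each scaled to unit norm:

- a basis of the linear space of vectors $(u_1,\dots,u_N)$, which has dimension at most $2mb$;
- for each block, all nonzero lattice points of squared norm at most $br$, placed in that block;
- the $n$ coordinate vectors.

Their number is $O(n(r/s_0)^{b/2})=O(n(p/n)^\omega)=o(p)$.

Representing $\mu$ takes at most $2mb$ coefficients for the dithers, one per good block, $b$ per bad block and $b$ for the remaining coordinates. By (4) and the choice of $b$, for large $n$ the total is at most

$$2mb+N+\eta N+b\le(1+4\eta)n/b\le k(\theta).$$

Thus $\mathcal B(\theta)$ imitates $\theta_0$ exactly. ∎
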